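# Dimension Reduction for Typical Coefficients, Without a Low-Dimensional Model or an Elliptical Design

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression rests on two assumptions: the response depends on the input $\mathbf x$ through a few linear combinations, and the design satisfies a linearity condition. The first was introduced to express a hope, that a moderate sample can reveal little beyond a low-dimensional projection. In this article we prove that hope, on average over coefficient vectors, without either assumption. Let $y=f(\beta_1\mathbf x,\ldots,\beta_m\mathbf x,\epsilon)$, where $m$ and the measurable function $f$ are arbitrary, $y$ is sliced into a fixed number of categories, and the $\beta_k$'s are independent standard normal vectors. Let the design be any distribution on the sphere of radius $\sqrt p$ in $\mathbf R^p$ whose one-dimensional projections have bounded fourth moments; it may be discrete. Suppose that $n=o(p^2)$ and $Kp/n\to\infty$. Then, uniformly in $f$ and $m$, a sample of size $n$ is within Kullback–Leibler divergence $o(n)$ of a sample from a model with only $K$ components. Moreover, up to $o(1)$, the sample contains no more information about a new response than the best $K$-dimensional projection does. In this last statement neither the order $n/p$ nor the range of $n$ can be improved. The results follow from a finite-sample inequality that holds for every design and involves the design only through two moments of the angle between its points. The components are selected by balancing a matrix that extends the one used in sliced inverse regression.

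KEY WORDS: Effective dimension reduction; Mutual information; Rotatable design; Self-normalized martingale; Sliced inverse regression.

## 1. INTRODUCTION

When a response $y$ is studied together with a $p$-dimensional input $\mathbf x$ and $p$ is large, an unrestricted regression cannot be estimated from any realistic sample. Li (1991) proposed to work with the model

$$y=f(\beta_1\mathbf x,\ldots,\beta_K\mathbf x,\epsilon),\tag{1.1}$$

in which the $\beta_k$'s are unknown row vectors, $K$ is small, and $f$ is unrestricted. He showed that sliced inverse regression (SIR) finds directions in the span of the $\beta_k$'s, provided that the design satisfies a linearity condition. Elliptical distributions satisfy it.

The design condition has since been examined closely. Model (1.1) is usually just assumed, but Li did not put it forward as a truth. His Remark 1.1 describes it as an approximation, motivated by the hope that most of what a moderate sample can teach us about $y$ is carried by a few linear combinations of $\mathbf x$. This is a statement about samples. It could hold for regressions that are nowhere near the form (1.1), and if it does, it explains why dimension reduction should be attempted at all.

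We show that it holds for typical coefficients. We allow any number of components and any measurable $f$, and we draw the coefficient vectors from a normal distribution. For a sliced response and a well-spread design, all but about $n/p$ components can then be replaced by noise that is independent from one observation to the next. The replacement changes the distribution of the sample by a negligible amount per observation, as long as $n$ is small compared with $p^2$.

The design needs no symmetry, no density, and no independence among its coordinates. Rotatable designs and two-level fractional factorials of resolution V obey essentially the same bound as the normal distribution. This bears on a second suggestion in Li's article (his Remark 3.3), that rotatable designs should be investigated for dimension reduction.

Section 2 sets out the model and its relation to earlier work. Section 3 states the main theorem, and Section 4 explains how the components are chosen. Section 5 gives the consequences for a sample, including a converse. Section 6 shows that the orders of magnitude are correct. Proofs are in the Appendix.

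*Remark 1.1.* Some averaging over coefficients is unavoidable, because for any fixed regression there is a procedure that guesses it without looking at the data. Averaging over directions is also the sense in which Diaconis and Freedman (1984) and Hall and Li (1993) justify normality and linearity of projections.

*Remark 1.2.* Our upper bounds on what can be learned apply to every procedure, even one that knows $f$ and the design and has unlimited computing power. We do not propose an algorithm, and we do not claim that SIR itself recovers the retained components.

## 2. A MODEL WITH ARBITRARILY MANY COMPONENTS

Let $G$ be an $m\times p$ matrix of independent standard normal entries, with rows $\beta_1,\ldots,\beta_m$. We consider

$$y=f(G\mathbf x,\epsilon),\tag{2.1}$$

where $G$, $\mathbf x$, and $\epsilon$ are independent, $\mathbf x\ne0$ almost surely, and $f$ is measurable. All observations share the same $G$. The scale of $G$ is immaterial, since $f$ is arbitrary, and $m$ may exceed $p$. When $m=p$, (2.1) is an arbitrary regression presented in random linear coordinates.

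Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. Put $u=\mathbf x/|\mathbf x|$. Let $\rho$ be the cosine of the angle between $\mathbf x$ and an independent copy $\tilde{\mathbf x}$. The two design constants are

$$a=\operatorname{ess\,sup}\ \big\|E(uu'\mid|\mathbf x|)\big\|^2,\qquad q=E\rho^4.\tag{2.2}$$

If $|\mathbf x|$ is constant, then $a=E\rho^2\le q^{1/2}$. Always $a\ge1/p$ and $q\ge1/p^2$. Table 1 lists designs that attain these orders. Each entry follows by expanding the moments of $\rho$. For rotatable designs see Box and Hunter (1957).

*Table 1. Design Constants*

| Design | $a$ | $q$ |
|---|---|---|
| Spherical, including $N(0,I)$ | $1/p$ | $3/\{p(p+2)\}$ |
| Second-order rotatable, on one sphere | $1/p$ | $3/\{p(p+2)\}$ |
| Two-level factorial, resolution at least V | $1/p$ | $(3p-2)/p^3$ |
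| Length $\sqrt p$, and $E(v'\mathbf x)^4\le\kappa$ for all unit $v$ | $\le\kappa^{1/2}/p$ | $\le\kappa/p^2$ |

We next describe the reduced model. Take an $m\times K$ matrix $A$ with $AA'\preceq I$, and put $S=I-AA'$. We may write

$$G=A\Gamma+S^{1/2}Z,\tag{2.3}$$

where $\Gamma$ ($K\times p$) and $Z$ ($m\times p$) are independent standard normal matrices. Note that $\Gamma$ equals $A'G$ plus normal noise independent of $G$. The reduced model is

$$y=f\big(A\Gamma\mathbf x+|\mathbf x|S^{1/2}\xi,\ \epsilon\big),\tag{2.4}$$

with a new $\xi\sim N(0,I_m)$ for each observation. Given $\Gamma$, this has the form (1.1), with the rows of $\Gamma$ as coefficients and $(\xi,\epsilon)$ as the error. The link may also depend on $|\mathbf x|$. A single observation has the same distribution under (2.1) and (2.4). The models differ because in (2.1) the observations share $Z$, so that a sample could in principle learn it.

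We turn to related work. Hall and Li (1993) and Steinberger and Leeb (2018) showed that the linearity condition holds approximately for most low-dimensional projections of a large class of designs. Applications of these results take (1.1) as given.

A second line of work bounds what a rotation-invariant method can learn. Ng (2004) obtained a lower bound of order $p$ on the sample size for a linear threshold. Li, Zhang, and Arora (2021) obtained one of order $p^2$ for a quadratic threshold under a normal design. Abbe and Boix-Adserà (2022) treat general target functions, for noisy gradient descent.

The closest work concerns neural networks with normal weights. Cui, Krzakala, and Zdeborová (2023) conjectured that data from such a network are equivalent to data from a generalized linear model when $n$, $p$, and the widths are proportional. Camilli, Tieplova, Bergamin, and Barbier (2025) proved this for normal inputs and smooth odd activations. Their bound extends to $n=o(d^{3/2})$, where $d$ is the smallest layer dimension. Conditionally on its later layers, any such network has the form (2.1). Our reduction allows any $f$, covers all the designs in Table 1, and reaches $n=o(p^2)$. At this generality the number of components must grow with $n/p$, and the reduced model is less explicit than theirs.

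## 3. THE REDUCTION THEOREM

Let $\varphi:\mathbf R^m\to\mathbf R^H$ be measurable with $|\varphi|\le1$. It may be a bounded regression function, or the vector of conditional probabilities of $H$ slices. Define

$$\varphi_A(t,r)=E\,\varphi(At+rS^{1/2}\xi),\qquad t\in\mathbf R^K,\ r>0,$$

so that $E\{\varphi(G\mathbf x)\mid\Gamma,\mathbf x\}=\varphi_A(\Gamma\mathbf x,|\mathbf x|)$.

Let $M$ denote any data about $G$. We always take $M$ to be conditionally independent of $(\Gamma,Z)$ given $G$, and the new point $\mathbf x$ to be independent of $(M,\Gamma,Z)$. Mutual information is written $I(\cdot\,;\cdot)$ and is measured in nats.

**Theorem 3.1.** *For every such $\varphi$ and every integer $K\ge1$ there is an $m\times K$ matrix $A$ with $AA'\preceq I$, depending only on $\varphi$, $K$, and the distribution of $|\mathbf x|$, with the following property. For every design with that length distribution, and every $M$ with $I(M;G)\le b$,*

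$$E\,\Big|E\{\varphi(G\mathbf x)\mid M,\Gamma,\mathbf x\}-\varphi_A(\Gamma\mathbf x,|\mathbf x|)\Big|^2\le\delta,\qquad\delta=4\Big\{b\Big(\frac aK+2q\Big)\Big\}^{1/2}.\tag{3.1}$$

Thus, when $\delta$ is small, the data add almost nothing to the $K$ components $\Gamma\mathbf x$. The bound does not involve $m$, $H$, or any measure of the smoothness of $\varphi$.

**Corollary 3.1.** *Let $H=1$. Under the conditions of Theorem 3.1, every estimator $\hat\varphi(M,\mathbf x)$ satisfies*

$$E\{\hat\varphi(M,\mathbf x)-\varphi(G\mathbf x)\}^2\ \ge\ \inf_L E\operatorname{var}\{\varphi(G\mathbf x)\mid LG\mathbf x,|\mathbf x|\}-\delta,$$

*where the infimum is over $K\times m$ matrices $L$.*

*Remark 3.1.* For $n$ observations of a response with $H$ values we may take $b=n\log H$. For $y=\varphi(G\mathbf x)+\sigma\epsilon$ with scalar $\varphi$ and standard normal $\epsilon$, we may take $b=(n/2)\log(1+\sigma^{-2})$. Both follow from the chain rule, and both remain valid if the training points are chosen sequentially from the past data. The constants $a$ and $q$ refer only to the point at which we predict.

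*Remark 3.2.* The proof also gives (3.1) with $a/K$ replaced by $(q/K)^{1/2}$. No condition on the design given its length is then needed. If $q=O(p^{-2})$, this version calls for a number of components of order $(b/p)^2$ instead of $b/p$.

## 4. INVERSE REGRESSION AND THE CHOICE OF COMPONENTS

Fix a length $r>0$ and a symmetric $S$ with $0\preceq S\preceq I$. Let $\eta\sim N(0,I-S)$, and let $w_t$ $(0\le t\le1)$ be an independent standard Brownian motion in $\mathbf R^m$. Then $\eta+S^{1/2}w_1$ is standard normal. We reveal it gradually, starting from $\eta$, and follow the martingale

$$X_t=E\big[\varphi\{r(\eta+S^{1/2}w_1)\}\ \big|\ \eta,\ (w_s)_{s\le t}\big].$$

For $t<1$, $X_t$ is a smooth function of $w_t$. Its derivative is the $H\times m$ matrix

$$g_t=(1-t)^{-1/2}\,E_\xi\Big(\varphi\big[r\{\eta+S^{1/2}(w_t+(1-t)^{1/2}\xi)\}\big]\,\xi'\Big),\tag{4.1}$$

and Itô's formula gives $X_1=X_0+\int_0^1g_t\,dw_t$. Define

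$$N_r(S)=E\int_0^1g_t'g_t\,dt,\qquad N(S)=E\,N_{|\mathbf x|}(S).\tag{4.2}$$

These matrices are nonnegative definite. They have trace at most 1, because $\operatorname{tr}N_r(S)=E|X_1-X_0|^2$.

The matrix $N(S)$ is a relative of the SIR matrix. Suppose that $S=I$, $|\mathbf x|=1$, and $\varphi$ is the vector of slice probabilities. Then

$$g_0'g_0=\sum_hp_h^2\,\mathbf m_h\mathbf m_h',$$

where $p_h$ is the probability of slice $h$ and $\mathbf m_h$ is the slice mean of $G\mathbf x$. With equal slices this is proportional to the SIR matrix of the components. For $t>0$, inverse moments of all orders enter. Such higher moments are used for estimation under a normal design by Damian, Lee, and Bruna (2025).

Theorem 3.1 is the combination of the next two results.

**Theorem 4.1.** *For every $A$ with $AA'\preceq I$, and every $M$ with $I(M;G)\le b$, the left side of (3.1) is at most*

$$4\big\{b\big(a\|N(S)\|^2+2q\big)\big\}^{1/2},\qquad S=I-AA'.$$

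**Theorem 4.2.** *For every integer $K\ge1$ there is an $S$ with $0\preceq S\preceq I$ such that*

$$\operatorname{rank}(I-S)\le K\qquad\text{and}\qquad N(S)\preceq I/K.$$

It is natural to try a principal component analysis of $N(I)$ instead, removing the leading directions. To see the difficulty, consider a product of many oscillating functions, one for each component, with widely separated frequencies. Only the fastest component is prominent in $N(I)$, and once it is removed the next one takes its place. Theorem 4.2 reveals the prominent directions only partly, so that they are all brought to a common level.

When $\varphi$ has symmetries, the choice can be explicit.

**Corollary 4.1.** *Suppose that $m\ge2$ and that $\varphi$ is invariant under permutations of its arguments. Take the single column $A=m^{-1/2}(1,\ldots,1)'$, so that $\Gamma=m^{-1/2}\sum_k\beta_k$. Then (3.1) holds with $a/K$ replaced by $a/(m-1)$.*

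For the designs of Table 1 and a sliced response, a symmetric regression therefore behaves as a one-component model as long as $n=o\{p\min(m,p)\}$. This agrees with the unspecialized phase of committee machines under normal inputs (Aubin et al. 2018).

*Remark 4.1.* Theorem 4.2 was suggested by the radial isotropic position of Forster (2002), which rescales a set of vectors so that no direction dominates. Smoothing by different amounts in different directions is also the basis of the estimator of Hristache, Juditsky, Polzehl, and Spokoiny (2001). Our proof uses the fixed-point argument for variational inequalities of Hartman and Stampacchia (1966).

## 5. SAMPLING PROPERTIES

In this section $y$ takes $H$ values, as it does after slicing. Let $M_n$ consist of $n$ observations from (2.1), independent given $G$, and let $(\mathbf x,y)$ be one more. Let $P_n$ be the distribution of $M_n$, and let $P_n^A$ be that of $n$ observations from (2.4). In both, the coefficients are integrated out. Put

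$$\Delta=2H^{2/3}\Big\{n\Big(\frac aK+2q\Big)\log H\Big\}^{1/6}.$$

**Theorem 5.1.** *For every $f$ and $K\ge1$ there is an $m\times K$ matrix $A$, not depending on $n$, such that*

$$I(y;M_n\mid\Gamma,\mathbf x)\le\Delta\qquad\text{and}\qquad\operatorname{KL}(P_n\,\|\,P_n^A)\le n\Delta.$$

We can now compare the two quantities in Li's remark. The information about a new response that is gathered from the sample is

$$i_n=I(y;M_n\mid\mathbf x).$$

For $K\le m$ and $0\le\tau<1$, let

$$j_K(\tau)=\sup_L I\big(y;\ (1-\tau)^{1/2}LG\mathbf x+\tau^{1/2}|\mathbf x|\xi\ \big|\ \mathbf x\big),$$

where $L$ ranges over $K\times m$ matrices with orthonormal rows, and $\xi\sim N(0,I_K)$ is independent of everything else. Then $j_K=j_K(0)$ is the information in the best $K$-dimensional projection of the components. The quantity $j_K(\tau)$ is the same when the projection is slightly blurred. Both depend on the design only through the distribution of $|\mathbf x|$. For $K>m$ put $j_K=j_m$.

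**Theorem 5.2.** *For every design, $f$, $n\ge1$, $K\ge1$, $1\le K'\le m$, and $0<\tau<1$,*

$$j_{K'}(\tau)-\frac{K'p}{2n}\log\frac1\tau\ \le\ i_n\ \le\ j_K+\Delta.\tag{5.1}$$

**Corollary 5.1.** *Fix $H$ and $\tau$. Suppose that $a=O(1/p)$, $q=O(1/p^2)$, and $n=o(p^2)$. If $Kp/n\to\infty$ and $K'p/n\to0$, then, uniformly in $f$ and $m\ge K'$,*

$$\operatorname{KL}(P_n\,\|\,P_n^A)=o(n)\qquad\text{and}\qquad j_{K'}(\tau)-o(1)\le i_n\le j_K+o(1).$$

The corollary is immediate from the two theorems. It identifies $n/p$ as the number of components that a sample can support, for all of these designs at once.

*Remark 5.1.* The divergence in Theorem 5.1 is small per observation. We do not claim that it tends to zero, so a test of fit may still reject (2.4). The theorem says that such a departure cannot be turned into appreciably better predictions. We have not tried to optimize the exponent $1/6$.

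*Remark 5.2.* The lower bound in (5.1) is a standard chain-rule argument; compare Haussler and Opper (1997). It concerns a statistician who knows $f$, and it requires the blurring.

## 6. THE LIMITS OF THE REDUCTION

One example shows that the orders in Theorem 5.2 cannot be improved.

**Theorem 6.1.** *Let $|\mathbf x|=1$ and $y=\operatorname{sign}(|G\mathbf x|^2-m)$. Then $j_K$ depends only on $K$ and $m$, and $j_K\to0$ when $m\to\infty$ and $K/m\to0$. On the other hand, there are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$:*

*(a) $i_n\ge.5$ for every design, if $m\le cn/p$;*

*(b) $i_n\ge.4$ for every design, if $n\ge10p(p+1)$;*

*(c) for each $n\le p^2$ there is a design with $nq\le4$ for which $i_n\ge.4$.*

Taking $m=\lfloor cn/p\rfloor$ in (a) shows that $o(n/p)$ components do not suffice when $n/p\to\infty$. Letting $m\to\infty$ in (b) shows that, once $n$ is a large multiple of $p^2$, no number of components suffices uniformly in $f$, whatever the design. By (c), the requirement that $nq$ be small cannot be dropped at smaller sample sizes either.

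## APPENDIX

### A.1. An inequality for conditional means

The following lemma is the main tool. It combines the information bound for sub-Gaussian variables (see Russo and Zou 2016) with self-normalization of a martingale (see de la Peña, Lai, and Shao 2009). The practice of revealing a normal vector along a Brownian path follows Eldan (2013, 2018).

**Lemma A.1.** *Let $W$ be a standard Brownian motion in $\mathbf R^d$ on $[0,1]$, independent of $\Gamma$, and let $\mathcal H$ be a separable Hilbert space. Let $D_t:\mathbf R^d\to\mathcal H$ be progressively measurable for the filtration generated by $\Gamma$ and $W$, with $E\int_0^1\|D_t\|^2dt<\infty$. Put*

$$F=\int_0^1D_t\,dW_t,\qquad Q_t=\int_0^tD_sD_s^*\,ds,\qquad\Lambda=E\|Q_1\|^2.$$

*If $\Lambda<\infty$ and $I(M;W\mid\Gamma)\le b$, then $E|E(F\mid M,\Gamma)|^2\le2(b\Lambda)^{1/2}$.*

*Proof.* Fix $\theta>0$ and put $R_t=(I+Q_t/\theta)^{-1}$. Write $F=F_1+F_2$, where

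$$F_1=\int_0^1R_tD_t\,dW_t,\qquad F_2=\int_0^1(I-R_t)D_t\,dW_t.$$

Since $dR_t/dt=-R_tD_tD_t^*R_t/\theta$, we have on every path

$$\int_0^1R_tD_tD_t^*R_t\,dt=\theta(I-R_1)\preceq\theta I.$$

For fixed $h\in\mathcal H$, the martingale ending at $\langle h,F_1\rangle$ therefore has quadratic variation at most $\theta|h|^2$. Hence

$$E\big[\exp\{\langle h,F_1\rangle-\theta|h|^2/2\}\ \big|\ \Gamma\big]\le1.\tag{A.1}$$

Let $P$ be the joint distribution of $(M,\Gamma,W)$. Let $P_0$ be the distribution with the same marginals for $(M,\Gamma)$ and for $W$, under which these two are independent. Because $W$ is independent of $\Gamma$,

$$\operatorname{KL}(P\,\|\,P_0)=I(M;W\mid\Gamma)\le b.$$

Put $\mu=E(F_1\mid M,\Gamma)$ and $T=\langle\mu/\theta,F_1\rangle-|\mu|^2/(2\theta)$. By (A.1), $e^T$ has expectation at most 1 under $P_0$. The variational formula for relative entropy then gives $E_PT\le b$, that is,

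$$E|\mu|^2\le2\theta b.\tag{A.2}$$

For $F_2$, observe that $\{\lambda/(\theta+\lambda)\}^2\le\lambda/(4\theta)$ for $\lambda\ge0$. Thus $(I-R_t)^2\preceq Q_t/(4\theta)$. By the Itô isometry,

$$E|F_2|^2=E\int_0^1\operatorname{tr}\{(I-R_t)^2D_tD_t^*\}\,dt\le\frac1{4\theta}E\int_0^1\operatorname{tr}(Q_t\,dQ_t)=\frac\Lambda{8\theta}.\tag{A.3}$$

From (A.2) and (A.3), the $L^2$ norm of $E(F\mid M,\Gamma)$ is at most $(2\theta b)^{1/2}+\{\Lambda/(8\theta)\}^{1/2}$. The infimum of its square over $\theta$ is $2(b\Lambda)^{1/2}$. ∎

### A.2. Proof of Theorem 4.1

*Step 1: Symmetrization.* Let $\nu$ be the distribution of $\pm\mathbf x$, with an independent fair sign. It has the same $a$, $q$, and length distribution as the design. Also, the design is at most $2\nu$ as a measure. The left side of (3.1) is the design average of a nonnegative function of $\mathbf x$. It therefore suffices to prove the bound under $\nu$ with the constant 2 in place of 4. In the rest of the proof, $\mathbf x$ and $\tilde{\mathbf x}$ are independent draws from $\nu$.

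*Step 2: The martingale.* Enlarge the probability space so that $Z=W_1$, where $W$ is a standard Brownian motion of $m\times p$ matrices whose bridge is independent of all other variables. Then

$$I(M;W\mid\Gamma)\le I(M;\Gamma,W)=I(M;G)\le b.$$

For a fixed point $\mathbf x=ru$, the vector $\eta=A\Gamma u$ and the process $w_t=W_tu$ are distributed as in Section 4. Let $g_t(\mathbf x)$ be the resulting matrix (4.1). Then

$$F(\mathbf x):=\varphi(G\mathbf x)-\varphi_A(\Gamma\mathbf x,r)=\int_0^1g_t(\mathbf x)\,dW_t\,u.$$

Regard $F$ as an element of $\mathcal H=L^2(\nu;\mathbf R^H)$. It has the form in Lemma A.1, with $(D_tU)(\mathbf x)=g_t(\mathbf x)Uu$ for $m\times p$ matrices $U$, and with $E\int\|D_t\|^2dt\le1$. The quantity to be bounded is $E|E(F\mid M,\Gamma)|^2$. So it remains to show that

$$\Lambda\le a\|N(S)\|^2+2q.\tag{A.4}$$

The operator $Q_1$ has the matrix kernel $\rho\int_0^1g_t(\mathbf x)g_t(\tilde{\mathbf x})'\,dt$. Define an element of $L^2([0,1]^2;\mathbf R^{m\times m})$ by

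$$\Psi(\mathbf x)(s,t)=g_s(\mathbf x)'g_t(\mathbf x).$$

Expanding the square and permuting factors under the trace gives

$$\Big\|\int_0^1g_t(\mathbf x)g_t(\tilde{\mathbf x})'\,dt\Big\|^2=\langle\Psi(\mathbf x),\Psi(\tilde{\mathbf x})\rangle.\tag{A.5}$$

Hence $\Lambda=E\{\rho^2\langle\Psi(\mathbf x),\Psi(\tilde{\mathbf x})\rangle\}$.

*Step 3: The size of $\Psi$.* Fix $\mathbf x$, and put $Y_t=\int_0^t\|g_s\|^2ds$. By (A.5) with $\tilde{\mathbf x}=\mathbf x$, we have $\|\Psi\|\le Y_1$. Since $|X_t|\le1$, the conditional expectation of $Y_1-Y_t$ given the past at time $t$ is at most 1. Therefore

$$E\|\Psi\|^2\le EY_1^2=2E\int_0^1(Y_1-Y_t)\,dY_t\le2EY_1\le2.\tag{A.6}$$

*Step 4: The mean of $\Psi$.* Differentiation commutes with normal convolution, so $(g_t)_{t<1}$ is a martingale. Put $C_t^r=E(g_t'g_t)$. Then $C_t^r$ is nondecreasing in $t$ in the order of nonnegative definite matrices, and $E\Psi(s,t)=C^r_{s\wedge t}$. For two lengths $r$ and $\tilde r$ it follows that

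$$\iint\langle C^r_{s\wedge t},C^{\tilde r}_{s\wedge t}\rangle\,ds\,dt\le\iint\langle C^r_s,C^{\tilde r}_t\rangle\,ds\,dt=\langle N_r,N_{\tilde r}\rangle,\tag{A.7}$$

where $N_r=N_r(S)$.

*Step 5: Expansion in the angle.* The element $\Psi(\mathbf x)$ is a functional, depending on $r$, of the Gaussian element $(\Gamma u,Wu)$. For two fixed points, $(\Gamma u,Wu)$ and $(\Gamma\tilde u,W\tilde u)$ are copies of this element with correlation $\rho$. Let $\Psi_k^r$ be the projection of the functional on the $k$th Wiener chaos. Mehler's formula (Janson 1997, chap. 4), applied to each coordinate of $\Psi$, gives

$$E\{\langle\Psi(\mathbf x),\Psi(\tilde{\mathbf x})\rangle\mid\mathbf x,\tilde{\mathbf x}\}=\sum_{k\ge0}\rho^k\,c_k(r,\tilde r),\qquad c_k(r,\tilde r)=E\langle\Psi_k^r,\Psi_k^{\tilde r}\rangle.$$

In the definition of $c_k$, both functionals are evaluated at the same Gaussian element. By (A.6) and the Cauchy–Schwarz inequality, $\sum_k|c_k|\le2$. By (A.7), $c_0\le\langle N_r,N_{\tilde r}\rangle$.

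Under $\nu$, the distribution of $\rho$ given $(r,\tilde r)$ is symmetric, so the odd terms contribute nothing to $\Lambda$. For $k\ge2$ we have $|\rho|^{k+2}\le\rho^4$. Consequently

$$\Lambda\le E\{\rho^2\langle N_r,N_{\tilde r}\rangle\}+2q.\tag{A.8}$$

Finally,

$$E(\rho^2\mid r,\tilde r)=\langle E(uu'\mid r),E(\tilde u\tilde u'\mid\tilde r)\rangle\le a.$$

The variable $\langle N_r,N_{\tilde r}\rangle$ is nonnegative, and by independence its mean is $\|N(S)\|^2$. This proves (A.4), and Lemma A.1 completes the proof. ∎

For Remark 3.2, note that $0\le\langle N_r,N_{\tilde r}\rangle\le1$. The Cauchy–Schwarz inequality then bounds the first term of (A.8) by $q^{1/2}\|N(S)\|$.

### A.3. Proof of Theorem 4.2

Let $\mathcal S$ be the compact convex set of symmetric matrices with $0\preceq S\preceq I$. We need two properties of the map $N$.

First, $N$ is continuous on $\mathcal S$. To see this, write $\eta=(I-S)^{1/2}\zeta$, with $\zeta$ standard normal. The vector $(I-S)^{1/2}\zeta+S^{1/2}w_1$ is continuous in $S$, and it is standard normal for every $S$. Approximating $\varphi(r\,\cdot)$ in $L^2$ of the normal distribution by bounded continuous functions shows that $X_1$ is continuous in $S$ as an element of $L^2$. By the Itô isometry, the same is true of $g$ in $L^2(dt\times dP)$. Thus $N_r$ is continuous, and dominated convergence extends this to $N$.

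Second,

$$Sv=0\quad\text{implies}\quad N(S)v=0.\tag{A.9}$$

Indeed, reflecting $\xi$ in the hyperplane orthogonal to $v$ leaves the value of $\varphi$ in (4.1) unchanged and reverses the sign of $\xi'v$. Hence $g_tv=0$.

Put $B(S)=N(S)-I/K$, and let $\Pi$ be the nearest-point projection on $\mathcal S$ in the Frobenius norm. By Brouwer's theorem, the map $S\mapsto\Pi\{S-B(S)\}$ has a fixed point $S$. Write $B=B(S)$. The fixed-point equation says that

$$\langle B,\tilde S-S\rangle\ge0\qquad\text{for all }\tilde S\in\mathcal S,$$

so $S$ minimizes $\langle B,\cdot\rangle$ over $\mathcal S$.

Split $B=B_+-B_-$ into its positive and negative parts. The minimum of $\langle B,\cdot\rangle$ over $\mathcal S$ is $-\operatorname{tr}B_-$, and

$$\langle B,S\rangle=-\operatorname{tr}B_-+\langle B_+,S\rangle+\langle B_-,I-S\rangle.$$

The last two terms are nonnegative, so both vanish. Hence $SB_+=0$ and $(I-S)B_-=0$.

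Suppose that $v$ is an eigenvector of $B$ with a positive eigenvalue. Then $Sv=0$, and (A.9) gives $Bv=-v/K$, a contradiction. Therefore $B_+=0$, which means that $N(S)\preceq I/K$.

Since $I-S$ vanishes on the range of $B_-$, its rank is at most the dimension of the null space of $B$. On that space $N(S)$ has eigenvalue $1/K$. As $\operatorname{tr}N(S)\le1$, the dimension is at most $K$. ∎

### A.4. Proofs of Theorem 3.1 and Corollaries 3.1 and 4.1

Take $S$ from Theorem 4.2, and factor $I-S=AA'$ with $A$ of size $m\times K$. Then

$$\|N(S)\|^2\le K^{-1}\operatorname{tr}N(S)\le1/K.$$

Theorem 4.1 gives (3.1). The map $N$ involves only $\varphi$ and the distribution of $|\mathbf x|$, so $A$ has the stated dependence.

For Corollary 3.1, the mean squared error of any estimator is at least $E\operatorname{var}\{\varphi(G\mathbf x)\mid M,\Gamma,\mathbf x\}$. By (3.1), this is at least $E\operatorname{var}\{\varphi(G\mathbf x)\mid\Gamma,\mathbf x\}-\delta$. Now $\Gamma$ is $A'G$ plus independent noise, so conditioning on $A'G$ instead of $\Gamma$ cannot increase the expected variance. Given $\mathbf x$, the matrix $G(I-uu')$ is independent of $G\mathbf x$. Conditioning on $(A'G,\mathbf x)$ is therefore equivalent to conditioning on $(A'G\mathbf x,|\mathbf x|)$. Take $L=A'$.

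For Corollary 4.1, $S=I-AA'$ commutes with every permutation matrix, and $\eta$ is fixed by every permutation. Hence $N(S)$ commutes with every permutation matrix. By (A.9) it annihilates $A$, so it is a multiple of $I-AA'$. Its trace is at most 1, which gives $\|N(S)\|^2\le1/(m-1)$. Apply Theorem 4.1. ∎

### A.5. Proofs of Theorems 5.1 and 5.2

Let $\varphi_h(z)=\Pr\{f(z,\epsilon)=h\}$, so that $|\varphi|\le1$. Apply Theorem 3.1 with $M=M_n$ and $b=n\log H$. Put

$$\pi_h=\Pr(y=h\mid M_n,\Gamma,\mathbf x),\qquad\bar\pi_h=\Pr(y=h\mid\Gamma,\mathbf x),\qquad v_h=\operatorname{var}(\pi_h\mid\Gamma,\mathbf x).$$

The theorem gives $\sum_hEv_h\le\delta$.

When $\bar\pi_h>0$, we bound the conditional expectation of $\pi_h\log(\pi_h/\bar\pi_h)$ given $(\Gamma,\mathbf x)$ in two ways. Since $\log t\le t-1$, it is at most $v_h/\bar\pi_h$. Since $\pi_h\le1$, it is at most $\bar\pi_h\log(1/\bar\pi_h)\le\bar\pi_h^{1/2}$. The smaller of these bounds is at most

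$$(v_h/\bar\pi_h)^{1/3}(\bar\pi_h^{1/2})^{2/3}=v_h^{1/3}.$$

Terms with $\bar\pi_h=0$ vanish. By concavity,

$$I(y;M_n\mid\Gamma,\mathbf x)\le\sum_hEv_h^{1/3}\le H^{2/3}\delta^{1/3}\le\Delta.$$

Adjoining $\Gamma$ to both samples can only increase their divergence. Given $\Gamma$, the responses in (2.4) are independent, with the probabilities $\bar\pi_h$. The chain rule gives

$$\operatorname{KL}(P_n\,\|\,P_n^A)\le\sum_{i=0}^{n-1}I(y;M_i\mid\Gamma,\mathbf x)\le n\Delta.$$

This proves Theorem 5.1.

For the upper bound in (5.1), we have $i_n\le I(y;\Gamma\mid\mathbf x)+\Delta$. As in A.4,

$$I(y;\Gamma\mid\mathbf x)\le I(y;A'G\mid\mathbf x)=I(y;A'G\mathbf x\mid\mathbf x)\le j_K.$$

For the lower bound, fix a $K'\times m$ matrix $L$ with orthonormal rows. Put $\Gamma^*=(1-\tau)^{1/2}LG+\tau^{1/2}\Xi$, where $\Xi$ is an independent standard normal matrix. Then $I(\Gamma^*;G)=(K'p/2)\log(1/\tau)$. Write $\operatorname{Ent}$ for entropy. Since $\operatorname{Ent}(y\mid M_i,\mathbf x)$ is nonincreasing in $i$,

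$$n\operatorname{Ent}(y\mid M_n,\mathbf x)\le\operatorname{Ent}(y_1,\ldots,y_n\mid\mathbf x_1,\ldots,\mathbf x_n).\tag{A.10}$$

Conditioning on $\Gamma^*$ lowers the right side by at most $I(\Gamma^*;G)$. What remains is at most $n\operatorname{Ent}(y\mid\Gamma^*\mathbf x,\mathbf x)$. Therefore

$$i_n\ge I(y;\Gamma^*\mathbf x\mid\mathbf x)-\frac{K'p}{2n}\log\frac1\tau.$$

Given $\mathbf x$, the vector $\Xi\mathbf x$ is distributed as $|\mathbf x|\xi$. Take the supremum over $L$. ∎

### A.6. Proof of Theorem 6.1

Put $z=G\mathbf x$, which is $N(0,I_m)$ given $\mathbf x$. By rotation invariance, $j_K=I(y;z_1,\ldots,z_K)$.

Let $y^*$ be the sign of $\sum_{k>K}(z_k^2-1)$, which is independent of $z_1,\ldots,z_K$. If $m\to\infty$ and $K/m\to0$, the central limit theorem and Chebyshev's inequality give $\Pr(y\ne y^*)\to0$. Hence $j_K\le\operatorname{Ent}(y\mid y^*)\to0$. Also $\operatorname{Ent}(y)\to\log2$, so we may assume that $\operatorname{Ent}(y)\ge.68$.

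(a) Put $\tilde z=(1-\tau)^{1/2}z+\tau^{1/2}\xi$. After standardization, $|z|^2$ and $|\tilde z|^2$ are asymptotically jointly normal with correlation $1-\tau$. The probability that $y$ differs from the sign of $|\tilde z|^2-m$ therefore tends to $\pi^{-1}\arccos(1-\tau)$. By Fano's inequality we can fix $\tau$ and $m_0$ so that $j_m(\tau)\ge.6$ for $m\ge m_0$. Apply the lower bound in (5.1) with $K'=m$, and take $c=.2/\log(1/\tau)$.

(b) The response is the sign of $\mathbf x'(G'G-mI)\mathbf x$, a linear function of the $d=p(p+1)/2$ distinct entries of $\mathbf x\mathbf x'$. By the lemma of Sauer (1972), such functions produce at most $(en/d)^d$ sign patterns on $n\ge d$ points. For $n\ge20d$, (A.10) gives

$$\operatorname{Ent}(y\mid M_n,\mathbf x)\le(d/n)\log(en/d)<.2.$$

Hence $i_n\ge.48$.

(c) Draw $n$ independent uniform points on the unit sphere, and let the design be uniform on them. The expected value of $q$ is at most $1/n+3/p^2\le4/n$. So some choice of distinct points has $nq\le4$. With probability at least $1-1/e$, the new point is one of the training points, and its response is then known. Hence $i_n\ge(1-1/e)\operatorname{Ent}(y)>.4$. ∎
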